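# On the Convergence of the Alternating Direction Method of Multipliers with Two or Three Blocks in the Absence of KKT Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating direction method of multipliers (ADMM) for separable convex programs with three blocks, without assuming a KKT point or even a feasible point. The third function is strongly convex with modulus $\mu_3$, the penalty satisfies $\beta\|A_3\|_2^2<2\mu_3$, and the subproblems are solvable. This includes the two-block ADMM with any penalty. We show that the constraint residual always converges to the least possible violation. Suppose in addition that the problem of minimizing the objective at this violation has a nonempty bounded solution set. Then the iterates themselves approach that set, their objective values converge to its optimal value, and the residual converges at the rate $O(k^{-1/2})$. To our knowledge, these last conclusions are new even for two blocks. Examples show that the exponent is optimal, that boundedness cannot be dropped, and that the iterates may have no limit when the solution is not unique.

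## 1. Introduction

Many models in statistics, imaging and conic programming take the form

$$\min\ f(x):=f_1(x_1)+f_2(x_2)+f_3(x_3)\quad\text{s.t.}\quad Ax:=A_1x_1+A_2x_2+A_3x_3=b, \tag{1}$$

where $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, $A_i\in\mathbb R^{m\times n_i}$, and $b\in\mathbb R^m$. Let $\mathcal L(x,\lambda)=f(x)-\langle\lambda,Ax-b\rangle+\frac\beta2\|Ax-b\|^2$ with $\beta>0$. The ADMM with three blocks is

$$\begin{aligned}
x_1^{k+1}&\in\arg\min_{x_1}\mathcal L(x_1,x_2^k,x_3^k,\lambda^k),\\
x_2^{k+1}&\in\arg\min_{x_2}\mathcal L(x_1^{k+1},x_2,x_3^k,\lambda^k),\\
x_3^{k+1}&\in\arg\min_{x_3}\mathcal L(x_1^{k+1},x_2^{k+1},x_3,\lambda^k),\\
\lambda^{k+1}&=\lambda^k-\beta r^{k+1},\qquad r^{k+1}:=Ax^{k+1}-b.
\end{aligned}\tag{2}$$

For $A_3=0$ and $f_3=\frac12\|\cdot\|^2$ this is the classical ADMM with two blocks [1, 2].

Scheme (2) can diverge [3, 4]. Han and Yuan [5] proved convergence for small $\beta$ when every $f_i$ is strongly convex. Chen, Shen and You [6] needed only $f_2$ and $f_3$ to be strongly convex, with $A_1$ of full column rank and $\beta\le\min_{i=2,3}\mu_i/\|A_i\|_2^2$. Later work reduced the requirement to one strongly convex function [7–9]. All these proofs, like the last-iterate rate for two blocks [10], measure the distance to a KKT point.

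A solvable problem need not have a KKT point, and a problem given to a solver need not be feasible. To cover both cases, let $v$ be the element of least norm in

$$\mathcal C:=\operatorname{cl}\{Ax-b:\ x\in\operatorname{dom}f\},$$

and consider the *least-violation problem*

$$f^*:=\inf\{f(x):\ Ax-b=v\},\tag{3}$$

with solution set $S$. If (1) is feasible, then (3) is (1). If $v\ne0$, then $v$ lies on the relative boundary of $\mathcal C$, so the usual constraint qualification always fails for (3). For example, minimize $\langle c,x_1\rangle$ subject to $x_1=x_2$, with $x_1$ and $x_2$ confined to two disjoint discs. Then (3) has a unique solution, but it has a KKT point only if $c$ is parallel to $v$.

For two blocks, the ADMM is a firmly nonexpansive iteration [11]. The theorems of Pazy [12] and of Baillon, Bruck and Reich [13] then lead to certificates of infeasibility [14, 15]. Less is known about the primal iterates. Bauschke and Moursi [16] prove convergence of the Douglas–Rachford shadow sequence for inconsistent problems when the shifted problem has a KKT point. Ryu, Liu and Yin [17] dispense with multipliers under strong duality, and show that the running mean and the lower limit of the objective values are optimal. Malitsky [18] obtains optimality of averaged iterates of a primal-dual method when the solution set is bounded. Problem (3) has also been studied for the augmented Lagrangian method [19–21], which, unlike the ADMM, increases the dual function at every exact step.

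Throughout this paper we make the following assumption.

**(A)** *The function $f_3$ is strongly convex with modulus $\mu_3>0$, $\beta\|A_3\|_2^2<2\mu_3$, and the subproblems in (2) have minimizers.*

For two blocks, (A) only says that the method is well defined. We first prove that (A) alone implies $r^k\to v$. Our main theorem states that if $S$ is also nonempty and bounded, then

$$\operatorname{dist}(x^k,S)\to0,\qquad f(x^k)\to f^*,\qquad \|r^k-v\|=O(k^{-1/2}).$$

No averaging, constraint qualification or rank condition is needed.

The proof has two main steps. We first construct a nonincreasing quantity that measures the length of a step, without using nonexpansiveness. We then show that it converges at the rate $O(1/k)$, by comparing it with the growth of the Lagrangian.

Section 2 collects the algebraic relations that we need. Section 3 constructs the nonincreasing quantity and identifies the limit of the residual. Section 4 proves the main theorem and gives the examples. Section 5 concludes.

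*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. For any sequence, $\delta a^k:=a^k-a^{k-1}$; thus $\delta\|a^k\|^2=\|a^k\|^2-\|a^{k-1}\|^2$. The recession function of $f$ is $f^\infty$. Constants denoted by $C$, or implied by $O(\cdot)$, may depend on the problem, on $\beta$ and on the starting point.

## 2. Preliminaries

Dividing $f$ and $\lambda^k$ by $\beta$ changes neither $x^k$ nor $v$, so all proofs are written for $\beta=1$. By (A), we can fix $\sigma>1/2$ with $\sigma\|A_3\|_2^2\le\mu_3$. Put $y_i^k=A_ix_i^k$ and

$$p_1^k=\lambda^k+\delta y_2^k+\delta y_3^k,\qquad p_2^k=\lambda^k+\delta y_3^k,\qquad p_3^k=\lambda^k.\tag{4}$$

The optimality conditions of (2) are $A_i^Tp_i^k\in\partial f_i(x_i^k)$ for $k\ge1$. With $\sigma_1=\sigma_2=0$ and $\sigma_3=\sigma$, they give

$$\langle y_i^k-A_ix_i,p_i^k\rangle\ge f_i(x_i^k)-f_i(x_i)+\tfrac{\sigma_i}2\|y_i^k-A_ix_i\|^2\quad\text{for all }x_i,\tag{5}$$

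$$\langle y_i^k-y_i^j,p_i^k-p_i^j\rangle\ge\sigma_i\|y_i^k-y_i^j\|^2.\tag{6}$$

Since $r^k\in\mathcal C$, we also have

$$\langle v,r^k-v\rangle\ge0,\qquad \|r^k-v\|^2\le\|r^k\|^2-\|v\|^2.\tag{7}$$

Call a sequence $(Y_1^k,Y_2^k,Y_3^k,\Lambda^k)$ *admissible* if $\delta\Lambda^k=-(Y_1^k+Y_2^k+Y_3^k)$. For such a sequence, define

$$P_1^k=\Lambda^k+\delta Y_2^k+\delta Y_3^k,\qquad P_2^k=\Lambda^k+\delta Y_3^k,\qquad P_3^k=\Lambda^k,$$

$$I_i^k=\langle Y_i^k,P_i^k\rangle,\qquad Z^k=\Lambda^k+Y_2^k+Y_3^k.$$

**Lemma 1.** *Every admissible sequence has the following properties.*

(i) *It satisfies*

$$I_1^k+I_2^k+I_3^k+\tfrac12\delta\big(\|\Lambda^k\|^2+\|Y_2^k\|^2\big)\le\tfrac14\|Y_3^k\|^2+\tfrac32\|\delta Y_2^k+\delta Y_3^k\|^2.\tag{8}$$

(ii) *Let $M^k$ satisfy $2M^k-M^{k-1}=P_1^{k+1}+Y_1^{k+1}$, and put*

$$U^k=2\|Z^{k+1}\|^2+\|Z^{k+1}-2Y_3^k\|^2+\|M^k+2Y_3^k\|^2.$$

*Then*

$$\begin{aligned}
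U^{k-1}-U^k={}&2\|\delta Z^{k+1}+Y_3^k\|^2+2\|\delta M^k+Y_3^k-2Y_3^{k-1}\|^2-4\|Y_3^k\|^2\\
&+4I_1^{k+1}+8I_2^k+8I_3^k+\|M^k\|^2-\|Z^{k+1}\|^2.
\end{aligned}\tag{9}$$

*Proof.* Eliminating $Y_1^k$ gives

$$\sum_iI_i^k=-\langle\Lambda^k,\delta\Lambda^k\rangle-\langle Y_2^k,\delta Y_2^k\rangle-\langle\delta\Lambda^k+Y_3^k,\delta Y_2^k+\delta Y_3^k\rangle.$$

Now (8) follows from $2\langle a^k,\delta a^k\rangle=\delta\|a^k\|^2+\|\delta a^k\|^2$ and Young's inequality.

For (ii), admissibility gives

$$2M^k-M^{k-1}=\Lambda^k-Y_2^k-Y_3^k,\qquad P_1^{k+1}-Y_1^{k+1}=2Z^{k+1}-Z^k.\tag{10}$$

Hence $2Y_2^k=Z^k-2M^k+M^{k-1}-2Y_3^k$, and

$$\begin{aligned}
4I_1^{k+1}&=\|2M^k-M^{k-1}\|^2-\|2Z^{k+1}-Z^k\|^2,\\
4(I_2^k+I_3^k)&=\|Z^k\|^2-\|2M^k-M^{k-1}\|^2+4\langle Y_2^k,\delta Y_3^k\rangle.
\end{aligned}$$

Since $\|2a-a'\|^2=2\|a\|^2-\|a'\|^2+2\|a-a'\|^2$, the second line of (9) equals

$$-3\delta\|Z^{k+1}\|^2-\delta\|M^k\|^2-2\|\delta Z^{k+1}\|^2-2\|\delta M^k\|^2+4\langle Z^k-2M^k+M^{k-1}-2Y_3^k,\delta Y_3^k\rangle.$$

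Adding the other three terms on the right of (9) gives $U^{k-1}-U^k$, because

$$U^k=3\|Z^{k+1}\|^2+\|M^k\|^2+4\langle M^k-Z^{k+1},Y_3^k\rangle+8\|Y_3^k\|^2.\tag{11}$$

This completes the proof. □

Let $x'\in\operatorname{dom}f$ and $r'=Ax'-b$. The sequence $Y_i^k=y_i^k-A_ix_i'$, $\Lambda^k=\lambda^k+kr'$ is admissible, with $P_i^k=p_i^k+kr'$. So (5) and (8) yield

$$f(x^k)-f(x')+k\langle r',r^k-r'\rangle+\tfrac12\delta\big(\|\lambda^k+kr'\|^2+\|y_2^k-A_2x_2'\|^2\big)\le\tfrac32\|\delta y_2^k+\delta y_3^k\|^2.\tag{12}$$

To control the last two terms of (9), we average the first block over its past. This device is a form of Zames–Falb multiplier [22], and it is used only in the analysis. Set

$$(\bar y^1,\bar p^1)=(y_1^1,p_1^1),\qquad \bar y^k=\tfrac12(\bar y^{k-1}+y_1^k),\qquad \bar p^k=\tfrac12(\bar p^{k-1}+p_1^k).$$

Then $(\bar y^k,\bar p^k)=\sum_{j\le k}\alpha_{kj}(y_1^j,p_1^j)$, with nonnegative weights of sum one. By (6),

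$$\Gamma^k:=\sum_j\alpha_{kj}\langle y_1^j,p_1^j\rangle-\langle\bar y^k,\bar p^k\rangle=\tfrac12\sum_{j,l}\alpha_{kj}\alpha_{kl}\langle y_1^j-y_1^l,p_1^j-p_1^l\rangle\ge0.\tag{13}$$

The recursion for the averages gives

$$\langle\delta\bar y^k,\delta\bar p^k\rangle=\Gamma^k-\tfrac12\Gamma^{k-1}.\tag{14}$$

Finally, $\zeta^k=\lambda^k+y_2^k+y_3^k-b$ satisfies $2\zeta^k-\zeta^{k-1}=p_1^k-y_1^k$. The sequence $\bar p^k-\bar y^k$ satisfies the same recursion. Therefore, for a fixed vector $g$,

$$\bar p^k-\bar y^k=\lambda^k+y_2^k+y_3^k-b+2^{-k}g.\tag{15}$$

## 3. The Residuals of the ADMM with Three Blocks

Without a KKT point, the usual contraction of distances is unavailable. The next lemma replaces it by a statement about the steps.

**Lemma 2.** *Assume (A) and $\beta=1$. There is a nonnegative nonincreasing sequence $\{\omega_k\}_{k\ge4}$ such that, with $d_k=\omega_k-\omega_{k+3}$,*

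$$\|\delta r^k\|^2+\|\delta^2y_2^k\|^2+\|\delta y_3^k\|^2+\|\delta y_3^{k-1}\|^2+\Gamma^k\le Cd_k,\tag{16}$$

$$\big|\,\omega_k-\|r^k\|^2-\|\delta y_2^k\|^2\big|\le C\big(d_k+\|\delta y_2^k\|\sqrt{d_k}\big).\tag{17}$$

*Proof.* Apply Lemma 1(ii) to

$$Y_i^k=\delta y_i^k,\qquad \Lambda^k=\delta\lambda^k=-r^k,\qquad M^k=\delta\bar p^{k+1}+\delta\bar y^{k+1}.$$

Here $P_i^k=\delta p_i^k$, so $I_i^k\ge\sigma_i\|Y_i^k\|^2$ by (6). By (15), $\delta\bar p^{k+1}-\delta\bar y^{k+1}=Z^{k+1}-2^{-k-1}g$. Hence (14) gives

$$\|M^k\|^2-\|Z^{k+1}\|^2=4\Gamma^{k+1}-2\Gamma^k+e_k,\qquad |e_k|\le C2^{-k}(1+\|Z^{k+1}\|).\tag{18}$$

Put $W^k=U^k+2\Gamma^{k+1}\ge2\|Z^{k+1}\|^2$. For $k\ge2$, (9) and (18) imply

$$\begin{aligned}
W^{k-1}-W^k-e_k\ge{}&2\|\delta Z^{k+1}+Y_3^k\|^2+2\|\delta M^k+Y_3^k-2Y_3^{k-1}\|^2\\
&+8I_2^k+(8-4/\sigma)I_3^k+2\Gamma^{k+1}.
\end{aligned}\tag{19}$$

Every term on the right is nonnegative, and $8-4/\sigma>0$. Thus $(1-C2^{-k})(1+W^k)\le1+W^{k-1}$. It follows that $W^k$ is bounded and that $|e_k|\le C_12^{-k}$ for some $C_1$. Define

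$$4\omega_{k+3}=W^k+(C_1+1)2^{-k},\qquad k\ge1.$$

Then $4(\omega_{k+2}-\omega_{k+3})$ is at least $2^{-k}$ plus the right side of (19), so $\omega_k$ is nonincreasing. Using this bound at the indices $k-2$, $k-1$ and $k$, we find that each of

$$\|Y_3^j\|^2\ (k-2\le j\le k),\quad \|\delta Z^k\|^2,\quad \|\delta M^k\|^2,\quad \|\delta M^{k-1}\|^2,\quad I_2^k,\quad I_3^k,\quad \Gamma^k,\quad \Gamma^{k-1},\quad 2^{-k}$$

is $O(d_k)$. By (10),

$$2\Lambda^k=Z^k+2M^k-M^{k-1},\qquad 2(Y_2^k+Y_3^k)=Z^k-2M^k+M^{k-1}.$$

Taking differences proves (16).

Next, (18), (10) and the definition of $Z^k$ give, respectively,

$$\begin{aligned}
\|M^{k-1}\|^2&=\|Z^k\|^2+O(d_k),\\
M^{k-1}-Z^k&=-2(Y_2^k+Y_3^k+\delta M^k),\\
\|Z^k\|^2&=\|\Lambda^k\|^2+\|Y_2^k+Y_3^k\|^2+2\big(I_2^k+I_3^k-\langle Y_2^k,\delta Y_3^k\rangle\big).
\end{aligned}$$

Substitution in (11) yields

$$W^{k-1}=4\big(\|\Lambda^k\|^2+\|Y_2^k\|^2\big)+O\big(d_k+\|Y_2^k\|\sqrt{d_k}\big).$$

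Since $4\omega_k-W^{k-1}=O(d_k)$, we obtain (17). □

Let $Q_i$ be the convex set of vectors $q$ for which $f_i-\langle q,A_i\,\cdot\,\rangle$ is bounded below. Strong convexity gives $Q_3=\mathbb R^m$, so the dual feasible set is $Q_1\cap Q_2$. Let $w$ be the element of least norm in $\mathcal E:=\operatorname{cl}(Q_1-Q_2)$. A nonzero $v$ certifies that (1) is infeasible, and a nonzero $w$ certifies that its dual is infeasible.

**Theorem 3.** *Under (A), from every starting point,*

$$r^k\to v,\qquad A_1\delta x_1^k\to-w/\beta,\qquad A_2\delta x_2^k\to w/\beta,\qquad A_3\delta x_3^k\to0.$$

*Proof.* We have $\sum_kd_k<\infty$. By Lemma 2, $r^k$ and $\delta y_2^k$ are bounded, while $\delta r^k$, $\delta^2y_2^k$ and $\delta y_3^k$ tend to zero. Moreover,

$$\|r^k\|^2+\|\delta y_2^k\|^2\to\omega_\infty:=\lim_k\omega_k.\tag{20}$$

In particular, $L:=\limsup_k\|(\lambda^k,y_2^k)\|/k$ is finite. We show that $\omega_\infty\le L^2\le\|v\|^2+\|w\|^2$.

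For the first inequality we adapt the argument of [13]. Fix $n\ge1$ and put

$$V_n^k=\|\lambda^{k+n}-\lambda^k\|^2+\|y_2^{k+n}-y_2^k\|^2.$$

The sequence $Y_i^k=y_i^{k+n}-y_i^k$, $\Lambda^k=\lambda^{k+n}-\lambda^k$ is admissible. By (6), (8) and (16),

$$V_n^k-V_n^{k-1}\le3\Big\|\sum_{j=k+1}^{k+n}(\delta^2y_2^j+\delta^2y_3^j)\Big\|^2\le Cn\sum_{j=k+1}^{k+n}d_j,$$

with $C$ independent of $n$. Since $\delta r^k\to0$ and $\delta^2y_2^k\to0$, (20) shows that $V_n^k/n^2\to\omega_\infty$ as $k\to\infty$. Summing over $k>K\ge4$ therefore gives

$$\omega_\infty\le V_n^K/n^2+C\sum_{j>K}d_j.$$

Letting $n\to\infty$ and then $K\to\infty$, we get $\omega_\infty\le L^2$.

For the second inequality, fix $x'\in\operatorname{dom}f$, $q_1\in Q_1$ and $q_2\in Q_2$. Put $r'=Ax'-b$ and $w'=q_1-q_2$. With constants that may depend on these choices,

$$f(x^k)\ge\langle q_1,y_1^k+y_3^k\rangle+\langle q_2,y_2^k\rangle-C\ge-\langle w',y_2^k\rangle-C,$$

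because $r^k$ is bounded. Direct expansion gives

$$k\langle r',r^k-r'\rangle+\tfrac12\delta\|\lambda^k+kr'\|^2=\tfrac12\delta\|\lambda^k\|^2+\langle r',\lambda^{k-1}\rangle-\tfrac12\|r'\|^2.$$

Hence (12) implies

$$\tfrac12\delta\big(\|\lambda^k\|^2+\|y_2^k-A_2x_2'\|^2\big)\le\|(r',w')\|\,\|(\lambda^k,y_2^k)\|+C.$$

Sum over $k\le N$, divide by $N^2$, and take the upper limit. This gives $L^2\le\|(r',w')\|L$. Taking the infimum over $r'$ and $w'$, we obtain $L^2\le\|v\|^2+\|w\|^2$.

Finally, $p_i^k\in Q_i$ by (5), so $(r^k,\delta y_2^k)=(r^k,p_1^k-p_2^k)$ lies in $\mathcal C\times\mathcal E$. The element of least norm in this closed convex set is $(v,w)$. Therefore

$$\|r^k-v\|^2+\|\delta y_2^k-w\|^2\le\|r^k\|^2+\|\delta y_2^k\|^2-\|v\|^2-\|w\|^2,$$

and the right side has a nonpositive limit. The assertion for the first block follows from $\delta y_1^k=\delta r^k-\delta y_2^k-\delta y_3^k$. □

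For two blocks, results of this kind are known [14, 15, 17].

## 4. The Iterates of the ADMM without KKT Points

In this section we add the recession condition

**(R)** *$f^\infty(h)>0$ for every $h\ne0$ with $Ah=0$.*

If $f^*<+\infty$, then (R) holds exactly when $S$ is nonempty and bounded [23, Theorem 27.1]. Condition (R) also makes the subproblems solvable, because a direction of recession of a subproblem, padded with zeros, would violate it. We first derive estimates that hold on average.

**Lemma 4.** *Assume (A), (R) and $\beta=1$. Then $\delta y_i^k\to0$ for each $i$, $\liminf_k f(x^k)\ge f^*$, and for some $c>0$,*

$$c\|x^k\|\le f(x^k)+C.\tag{21}$$

*If $f^*<+\infty$, then $\hat\lambda^k:=\lambda^k+kv$ and $x^k$ satisfy*

$$\|\hat\lambda^N\|^2=o(N),\qquad \sum_{k=1}^N\|x^k\|=O(N).\tag{22}$$

*Proof.* The open sets $\{h:f^\infty(h)+R\|Ah\|>0\}$ increase with $R$, and by (R) they cover the unit sphere. One of them therefore contains it. For that $R$, the function $f(x)+R\|Ax-b\|$ has no direction of recession. It is thus bounded below by $c\|x\|-C$ for some $c>0$. Since $r^k$ is bounded, (21) follows.

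At a minimizer $x$ of this function, the sum rule gives a vector $q$ with $A^Tq\in\partial f(x)$. Then $q\in Q_1\cap Q_2$, so $w=0$, and Theorem 3 gives $\delta y_i^k\to0$.

By (21), any subsequence on which $f(x^k)$ is bounded above is bounded. Its cluster points satisfy $Ax-b=v$. Lower semicontinuity now gives $\liminf_k f(x^k)\ge f^*$, also when $f^*=+\infty$.

If $f^*<+\infty$, take $x'\in S$ in (12), use (7), and sum:

$$\sum_{k=1}^N\big(f(x^k)-f^*\big)+\tfrac12\|\hat\lambda^N\|^2\le o(N).$$

The sum on the left is at least $-o(N)$. This proves the first part of (22), and (21) gives the second. □

The multiplier $\hat\lambda^k$ may grow almost like $\sqrt k$. To pass from averages to individual iterates, we need the residual to decay fast enough to offset this growth.

**Lemma 5.** *Assume (A), (R), $\beta=1$ and $f^*<+\infty$. Then*

$$\|r^k-v\|^2+\sum_{i=1}^3\|\delta y_i^k\|^2=O(1/k).$$

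*Proof.* Put $\varepsilon_k=\omega_k-\|v\|^2$. By (20), Theorem 3 and Lemma 4, $\varepsilon_k$ decreases to zero. Hence $d_k\le\varepsilon_k$ and $\sum_{j\ge k}d_j\le3\varepsilon_k$. By (7), (16) and (17),

$$\|r^k-v\|^2+\sum_i\|\delta y_i^k\|^2\le C\varepsilon_k.\tag{23}$$

It remains to prove that $\theta_N:=N\varepsilon_N$ is bounded.

*Step 1: the growth of the Lagrangian.* Fix $x^*\in S$ and put

$$\ell^k=f(x^k)-f^*-\langle\lambda^k,r^k-v\rangle.$$

By (4), (5) and Lemma 4,

$$\ell^k\le\sum_i\langle p_i^k-\lambda^k,y_i^k-A_ix_i^*\rangle\le o(1)\|x^k-x^*\|.\tag{24}$$

Since $\delta\hat\lambda^k=v-r^k$, (7) and (21) give

$$\ell^k=f(x^k)-f^*+k\langle v,r^k-v\rangle+\langle\hat\lambda^k,\delta\hat\lambda^k\rangle\ge-C+\tfrac12\delta\|\hat\lambda^k\|^2.\tag{25}$$

Inequality (5) at index $k-1$ gives $f(x^k)-f(x^{k-1})\ge\sum_i\langle p_i^{k-1},\delta y_i^k\rangle$. Also,

$$\delta\langle\lambda^k,r^k-v\rangle=\langle\lambda^{k-1},\delta r^k\rangle-\langle r^k,r^k-v\rangle.$$

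On subtracting, the multiplier cancels:

$$\begin{aligned}
\delta\ell^k&\ge\langle r^k,r^k-v\rangle+\langle\delta y_1^k,\delta y_2^{k-1}+\delta y_3^{k-1}\rangle+\langle\delta y_2^k,\delta y_3^{k-1}\rangle\\
&\ge\tfrac12\big(\|r^k\|^2-\|v\|^2\big)-C\big(\|\delta y_2^k\|^2+d_k\big).
\end{aligned}\tag{26}$$

The last step uses (16), together with $\delta y_1^k=\delta r^k-\delta y_2^k-\delta y_3^k$ and $\delta y_2^{k-1}=\delta y_2^k-\delta^2y_2^k$.

Let $N\ge4$. Averaging (25) and using (22), we find $K\in(N,2N]$ with $\ell^K\ge-C$. Averaging (24) and using (22), we find $K'\in(3N,4N]$ with $\ell^{K'}\le C$. Sum (26) over $K<k\le K'$. Since $\|r^k\|\ge\|v\|$ and $\sum_kd_k<\infty$,

$$\sum_{2N<k\le3N}\big(\|r^k\|^2-\|v\|^2\big)\le C+C\sum_{N<k\le4N}\|\delta y_2^k\|^2.$$

By (17), $\varepsilon_k\le\|r^k\|^2-\|v\|^2+C(\|\delta y_2^k\|^2+d_k)$. As $\varepsilon_k$ is nonincreasing, we conclude that

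$$\theta_{3N}\le C+C\sum_{N<k\le4N}\|\delta y_2^k\|^2.\tag{27}$$

*Step 2: interpolation.* We estimate first differences by values and second differences, as in the Landau–Kolmogorov inequality. For $1\le n\le N$,

$$n\,\delta y_2^k=y_2^{k+n}-y_2^k-\sum_{j=1}^n(n-j+1)\,\delta^2y_2^{k+j}.$$

By (22), (16) and the Cauchy–Schwarz inequality,

$$\sum_{N<k\le4N}\|\delta y_2^k\|\le\frac{CN}n+n\sum_{N<j\le5N}\|\delta^2y_2^j\|\le\frac{CN}n+Cn\sqrt{N\varepsilon_N}.$$

By (23), each term on the left is at most $C\sqrt{\varepsilon_N}$. Substitution in (27) gives

$$\theta_{3N}\le C_0\Big(1+\frac{\sqrt N}{n}\sqrt{\theta_N}+\frac n{\sqrt N}\,\theta_N\Big),$$

where $C_0\ge1$ depends on neither $n$ nor $N$. Take $n=\lfloor\sqrt N/(4C_0)\rfloor$. For all $N$ beyond some $N_0$,

$$\theta_{3N}\le C_0+8C_0^2\sqrt{\theta_N}+\tfrac14\theta_N\le C+\tfrac12\theta_N.$$

Thus $\theta_N$ is bounded along $N=3^jN_0$. Monotonicity of $\varepsilon_k$ gives $\varepsilon_k=O(1/k)$. □

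We can now prove the main result.

**Theorem 6.** *Assume (A) and (R). From every starting point, the ADMM (2) has the following properties.*

(i) *$f(x^k)\to f^*$, whether $f^*$ is finite or $+\infty$.*

(ii) *If $f^*<+\infty$, then $\{x^k\}$ is bounded, $\operatorname{dist}(x^k,S)\to0$, $\{x_3^k\}$ converges, and*

$$\|Ax^k-b-v\|+\sum_{i=1}^3\operatorname{dist}\big(A_i^T\lambda^k,\partial f_i(x_i^k)\big)=O(k^{-1/2}).\tag{28}$$

(iii) *If (1) has a KKT point, then $\lambda^k\to\lambda^*$ and $A_ix_i^k\to A_ix_i^*$, $i=1,2,3$, for some KKT point $(x^*,\lambda^*)$. Otherwise $\|\lambda^k\|\to\infty$.*

*Proof.* If $f^*=+\infty$, then (i) is part of Lemma 4. Let $f^*<+\infty$. Lemma 5 and (4) give (28). By (7), (24), (22) and Lemma 5,

$$f(x^k)-f^*\le\ell^k+\langle\hat\lambda^k,r^k-v\rangle\le o(1)\|x^k-x^*\|+o(\sqrt k)\,O(k^{-1/2}).$$

Together with (21), this shows that $\{x^k\}$ is bounded and that $\limsup_k f(x^k)\le f^*$. With Lemma 4, this proves (i). By lower semicontinuity, every cluster point lies in $S$. All points of $S$ have the same third block, since $f_3$ is strongly convex. This proves (ii). For (iii) we consider two cases.

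*Case 1: there is no KKT point.* Suppose that a subsequence of $\{\lambda^k\}$ is bounded. Since $\lambda^k/k\to-v$, we get $v=0$. Along this subsequence, (5) gives $f(x^k)\le C+o(1)\|x^k\|$, so $x^k$ is bounded there by (21). The subdifferentials have closed graphs, $p_i^k-\lambda^k\to0$, and $r^k\to0$. Any cluster point of the subsequence is therefore a KKT point, which is a contradiction.

*Case 2: $(x^*,\lambda^*)$ is a KKT point.* Then $v=0$, and (ii) applies. Use Lemma 1(ii) with

$$Y_i^k=y_i^k-A_ix_i^*,\qquad \Lambda^k=\lambda^k-\lambda^*,\qquad M^k=\bar p^{k+1}+\bar y^{k+1}-\lambda^*-A_1x_1^*.$$

Monotonicity of the subdifferentials gives $I_i^k\ge\sigma_i\|Y_i^k\|^2$. By (13),

$$\langle\bar y^k-A_1x_1^*,\bar p^k-\lambda^*\rangle=\sum_j\alpha_{kj}I_1^j-\Gamma^k\ge-\Gamma^k.$$

Since $Z^k=O(k)$, (15) then yields

$$\|M^k\|^2-\|Z^{k+1}\|^2\ge-4\Gamma^{k+1}-Ck2^{-k}.$$

By (9), $U^k\le U^{k-1}+4\Gamma^{k+1}+Ck2^{-k}$. The added terms are summable by (16), so $U^k$ converges. Hence $Z^k$ is bounded, and so is $\lambda^k$.

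As in Case 1, any cluster point of $(x^k,\lambda^k)$ is a KKT point. Take it as $(x^*,\lambda^*)$. We have $\delta Z^k\to0$. By (10), $2\delta M^k-\delta M^{k-1}\to0$, and hence $\delta M^k\to0$. Along the convergent subsequence, the vectors $Z^{k+1}$, $Y_3^k$ and

$$M^k=\Lambda^k-Y_2^k-Y_3^k-\delta M^k$$

all tend to zero. So the limit of $U^k$ is zero, and $Z^k$, $Y_3^k$ and $M^k$ tend to zero along the whole sequence. By (10) and admissibility, so do $\Lambda^k$, $Y_2^k$ and $Y_1^k$. □

**Corollary 7.**

(i) *Under (A), if (3) has finite optimal value and a unique solution $x^*$, then $x^k\to x^*$.*

(ii) *Let $f_2$ and $f_3$ be strongly convex with $\beta\|A_3\|_2^2<2\mu_3$. Let $f_1$ be strongly convex or $A_1$ have full column rank. Then either $f^*<+\infty$ and $x^k$ converges to the unique solution of (3), or $f(x^k)\to f^*=+\infty$.*

(iii) *Let $F,G$ be closed proper convex functions on $\mathbb R^n$ such that $F+G$ is proper and has a nonempty bounded set of minimizers. For the Douglas–Rachford method*

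$$x_2^k=\operatorname{prox}_G(z^k),\qquad x_1^{k+1}=\operatorname{prox}_F(2x_2^k-z^k),\qquad z^{k+1}=z^k+x_1^{k+1}-x_2^k,$$

*the distances of $x_1^k$ and $x_2^k$ to that set tend to zero, and $F(x_1^k)+G(x_2^k)\to\min(F+G)$.*

*Proof.* In (i), $S$ is a singleton, so (R) holds. In (ii), suppose that $f^\infty(h)\le0$ and $Ah=0$. Strong convexity forces $h_2=h_3=0$, and then $h_1=0$. So (R) holds, and the same hypotheses make the solution unique. The method in (iii) is (2) with two blocks, $A_1=-A_2=I$, $b=0$, $\beta=1$ and $\lambda^k=x_2^k-z^k$. In each case Theorem 6 applies. □

*Remark 8.* Corollary 7(ii) and Theorem 6(iii) contain [6, Theorem 3]. The bound on $\beta$ is twice $\mu_3/\|A_3\|_2^2$ and does not involve $\mu_2$. They also separate the roles of the hypotheses in that theorem: a KKT point is needed for the convergence of $\lambda^k$, but not for that of $x^k$.

We close with three examples that show the limits of Theorem 6. Each has two blocks in $\mathbb R^2$, the constraint $x_1-x_2=0$, $\beta=1$, and a zero starting point. We take $f_1=\varphi$ and let $f_2$ be the indicator function of $\{0\}\times\mathbb R$. Write $x_1^k=(t_k,s_k)$ and $\tau_k=t_1+\dots+t_k$. Then $x_2^k=(0,s_k)$, $\lambda^k=(-\tau_k,0)$, $r^k=(t_k,0)$, and

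$$(t_k,s_k)=\arg\min_{t,s}\Big\{\varphi(t,s)+\tfrac12(t+\tau_{k-1})^2+\tfrac12(s-s_{k-1})^2\Big\},\qquad s_0=\tau_0=0.\tag{29}$$

In each example $f^*=0$, and $\varphi=+\infty$ outside the stated domain.

*Example 9 (the exponent in (28) is optimal).* Let $0<a<1$ and $\varphi=-t^a/a+s^2/2$ for $t\ge0$. The solution is unique. By (29), $s_k=0$ and $\tau_k=t_k^{a-1}$, so $t_k$ decreases. From $\tau_k\ge kt_k$ we get $t_k\le k^{-1/(2-a)}$. Summing gives $\tau_k\le Ck^{(1-a)/(2-a)}$, and hence $t_k\ge ck^{-1/(2-a)}$ for some $c>0$.

Since $a$ can be arbitrarily small, no exponent greater than $1/2$ is valid in (28) for all problems. The objective error has order $k^{-a/(2-a)}$, so no fixed power rate holds in Theorem 6(i).

*Example 10 (the iterates need not have a limit).* For $t>0$ and $|s|\le1$, let

$$\varphi(t,s)=\sqrt t\,\big((s-\sin\ln t)^2-100\big),\qquad \varphi(0,s)=0.$$

With $u=s-\sin\ln t\in[-2,2]$, we have

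$$t^{3/2}\varphi_{tt}=25-\tfrac{u^2}4+2\cos^2\ln t+2u\sin\ln t\ge20,\qquad t^{1/2}|\varphi_{ts}|\le4,\qquad \varphi_{ss}=2\sqrt t.$$

So the Hessian is positive definite, and $\varphi$ is closed and convex. The solution set is a bounded segment.

Since $-\sqrt t\,\varphi_t=50-u^2/2+2u\cos\ln t$, (29) gives $t_k>0$ and

$$44\le\tau_k\sqrt{t_k}\le54,\qquad s_k=\frac{s_{k-1}+2\sqrt{t_k}\,\sin\ln t_k}{1+2\sqrt{t_k}}.$$

Hence $\tau_k\to\infty$, $t_k\to0$, and $|\ln t_k-2\ln(50/\tau_k)|<\pi/6$.

Consider the run of indices $k$ for which $2\ln(50/\tau_k)+2\pi j\in[\pi/3,2\pi/3]$. On this run $\sin\ln t_k\ge1/2$, so

$$\tfrac12-s_k\le\frac{\tfrac12-s_{k-1}}{1+2\sqrt{t_k}}.$$

The corresponding interval of values of $\tau$ has length tending to infinity with $j$. Therefore the sums of $t_k$, and of $\sqrt{t_k}$, over the run tend to infinity. Thus $\limsup_k s_k\ge1/2$. The interval $[-2\pi/3,-\pi/3]$ gives $\liminf_k s_k\le-1/2$ in the same way.

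*Example 11 (boundedness of $S$ cannot be dropped).* This is a variant of a standard example with a duality gap; compare [17]. Let $\varphi=-2\sqrt{ts}$ for $t,s\ge0$. The solution set is a ray. Define $s_k>0$ by $s_k=s_{k-1}+1/s_k$ and put $t_k=1/s_k$, so that $\tau_k=s_k$. These values satisfy the optimality conditions of (29). Thus $r^k\to0$, as Theorem 3 requires, but $f(x^k)=-2\ne f^*$ for all $k\ge1$.

## 5. Concluding Remarks

We have analyzed the ADMM with two blocks and any penalty, and with three blocks when $f_3$ is strongly convex and $\beta\|A_3\|_2^2<2\mu_3$. Whenever the method is well defined, its residual converges to the least violation. If the least-violation problem has a nonempty bounded solution set, the iterates approach that set and their objective values converge to the optimal value, even when the multipliers diverge.

Some bound on $\beta$ is necessary for three blocks [3], but we do not claim that the constant 2 is optimal. The constant in (28) is not explicit. We have not treated more than three blocks, or the relaxed ADMM of [6].
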